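\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\mZ{\mathbb Z}\def\mR{\mathbb R}\def\mC{\mathbb C}\def\mT{\mathbb T}\def\mX{\mathbb X}
\def\sV{\mathsf V}\def\sL{\mathsf L}\def\bE{\mathbf E}
\def\cA{\mathcal A}\def\cB{\mathcal B}\def\cS{\mathcal S}\def\cP{\mathcal P}
\def\cG{\mathcal G}\def\cF{\mathcal F}\def\cR{\mathcal R}\def\cO{\mathcal O}
\def\rT{\mathrm T}\def\rd{\mathrm d}\def\re{\mathrm e}\def\Ups{\Upsilon}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tanc}{tanc}\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Critical risk sensitivity and the thermodynamic limit of quadratic-exponential functionals for translation invariant linear quantum networks}
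\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the quadratic-exponential functional (QEF) of a stable translation invariant lattice network of open quantum harmonic oscillators, driven by vacuum fields and in its invariant Gaussian state. Vladimirov and Petersen expressed the QEF growth rate per unit time and site as a frequency-domain integral, assuming a nondegenerate commutator kernel and a frequency-domain bound on the risk sensitivity parameter. For every F\o lner sequence of network fragments, we identify a critical value of this parameter, determined by the local shapes of the fragments. Below it the formula holds, and above it the QEF is infinite along a subsequence; the critical value itself is not treated. Nondegeneracy is not needed, the limits in space and time can be taken jointly, and the error is bounded by a boundary term. For finite-range networks on rectangular fragments, we obtain a complete expansion with an exponentially small remainder. The critical value lies between the classical $\mathcal H_\infty$ bound and the earlier frequency-domain bound, and an example shows that the latter is not sufficient for the formula. We characterise when the critical value exceeds the classical one. If fragments of all shapes are admitted, this property is shown to be undecidable, even for finite-range chains with rational coefficients.
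\end{abstract}

\noindent\emph{Keywords:} linear quantum stochastic network; quadratic-exponential functional; spatio-temporal growth rate; boundary mode; operator Riccati equation; undecidability.

\noindent\emph{AMS Subject Classification:} 81S22, 81S25, 47B35, 60G15, 93E15, 03D35.

\section{Introduction}

The bulk properties of a periodic medium can usually be computed by a Fourier transform, since the boundary of a large sample contains a negligible fraction of its sites. Instabilities are an exception. A single mode attached to the boundary, like the end mode of a dimerised chain \cite{SSH}, can make a quantity diverge while the bulk remains regular. This paper examines both effects for risk-sensitive performance criteria of quantum networks.

The networks in question are lattices of identical open quantum harmonic oscillators, described by linear quantum stochastic differential equations \cite{HP,JNP}. Their performance is measured by the quadratic-exponential functional (QEF) \cite{VPJ17}, that is, the mean exponential of $\theta$ times a quadratic cost accumulated over a finite set $G$ of sites and a time interval $[0,T]$. It descends from the criteria of classical risk-sensitive control \cite{Jac} and yields bounds on the tail probabilities of the cost.

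Vladimirov, Petersen and James \cite{VPJ18,VPJ21} developed determinant representations of the QEF and a frequency-domain formula for its temporal growth rate; for a state-space treatment, see \cite{VPss}. The closest work to ours is that of Vladimirov and Petersen \cite{VP}. Its Theorem~8.1 gives the growth rate per unit time and site, as first $T\to+\infty$ and then $G\to\infty$ in the F\o lner sense. It assumes that the commutator operator of each large fragment has no zero eigenvalues, and that $\theta<\theta^*$, where $\theta^*$ is defined by the spectral density. The bound $\theta^*$ can be much larger than its classical counterpart $\theta_*$.

We work with the same class of stable networks in the invariant state. The main result, Theorem~\ref{th:main}, associates with every F\o lner sequence a number in $[\theta_*,\theta^*]$. Below this number, the formula of \cite{VP} holds without the eigenvalue assumption, as a joint limit and with an error estimate of boundary order. Above it, the QEF is infinite along a subsequence. Only the critical value itself is left open. For finite-range networks on boxes, Theorem~\ref{th:box} adds the contributions of faces of all dimensions, with an exponentially small remainder.

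The passage from $\theta^*$ to a shape-dependent number is necessary. Theorem~\ref{th:ex} gives networks which meet all the hypotheses of \cite[Theorem~8.1]{VP}, with $\theta^*/\theta_*$ arbitrarily large, and whose growth rate is infinite for every $\theta>\theta_*$. Thus our result corrects that theorem as well as strengthening its conclusion. Theorem~\ref{th:crit} characterises the networks for which the formula survives beyond $\theta_*$. Theorem~\ref{th:und} shows that, when all F\o lner sequences are admitted, as they are in \cite{VP}, no algorithm can recognise these networks from their coefficients.

Several ideas come from elsewhere. Boundary eigenvalues are known to affect large deviations of classical Gaussian quadratic forms \cite{BBB,ZS}. Describing large truncations by their local limits is the method of limit operators \cite{RRS}; see \cite{Mak} for polyhedra. Hilbert--Schmidt bounds for Szeg\H o remainders appear in \cite{LS}, and complete expansions for functions of one truncated operator on boxes in \cite{Tho,Die}. Here two noncommuting operators are involved, and we handle them by an operator version of the Riccati equation used in \cite{VPJ21,VP} for numerical purposes. Undecidability is known for spectral gaps of spin chains \cite{BCLP}. Our reduction concerns linear systems and uses the infinite Post correspondence problem, whose applications to matrix products go back to \cite{BC}.

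Section~\ref{sec:net} describes the network, and Section~\ref{sec:QEF} determines when a finite-horizon QEF is finite. Section~\ref{sec:loc} proves two auxiliary lemmas, from which Section~\ref{sec:rate} derives the growth rate. Section~\ref{sec:crit} compares the critical and classical values. Section~\ref{sec:ex} contains the examples and the undecidability theorem, and Section~\ref{sec:conc} concludes. The longer proofs are given in the appendices.

\section{Translation Invariant Network and its Invariant State}
\label{sec:net}

Let $\nu\geq1$. Each site $j\in\mZ^\nu$ carries a vector $X_j$ of $n$ system variables and a vector $W_j$ of $m$ quantum Wiener processes, with $n,m$ even and
\[
[X_j,X_k^\rT]=2i\delta_{jk}\Theta,\qquad
[\rd W_j,\rd W_k^\rT]=2i\delta_{jk}J_m\rd t,\qquad
J_m:=\begin{bmatrix}0&I_{m/2}\\-I_{m/2}&0\end{bmatrix}.
\]
Here $\Theta$ is real, antisymmetric and nonsingular. The dynamics and the penalised variables $Z_j$, of dimension $q\leq n$, are given by
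\[
\rd X=AX\rd t+B\rd W,\qquad Z=SX .
\]
The matrices $A,B,S$ are real and block Toeplitz, with absolutely summable blocks. Their spatial Fourier transforms are denoted by $\cA(\sigma)=\sum_\ell\re^{-i\ell^\rT\sigma}A_\ell$, $\cB(\sigma)$, $\cS(\sigma)$, where $\sigma\in\mT^\nu$. The network has \emph{finite range} if $A,B,S$ have finitely many nonzero block diagonals.

Throughout the paper, the physical realizability condition $\cA\Theta+\Theta\cA^*+\cB J_m\cB^*=0$ holds, $\cA(\sigma)$ is Hurwitz for all $\sigma$, the fields are in the vacuum state, and the network is in its invariant state. By \cite[Sections 5, 6 and 8]{VP}, $Z$ is then a stationary zero-mean Gaussian quantum field with
\[
\bE(Z_j(t)Z_k(s)^\rT)=V_{j-k}(t-s)+i\Lambda_{j-k}(t-s).
\]
For $t\geq0$, the spatial Fourier transforms of $V(t)$ and $\Lambda(t)$ are
\begin{equation}\label{ker}
\cS\re^{t\cA}\cP\cS^*,\qquad \cS\re^{t\cA}\Theta\cS^*,\qquad\text{where}\quad \cA\cP+\cP\cA^*+\cB\cB^*=0 .
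\end{equation}
Their spatio-temporal Fourier transforms are
\[
\Phi=FF^*,\qquad \Psi=FJ_mF^*,\qquad F:=\cS(\sigma)(i\lambda I-\cA(\sigma))^{-1}\cB(\sigma).
\]
These functions are continuous on $\mT^\nu\times\mR$, are $O(\lambda^{-2})$ uniformly in $\sigma$, and satisfy $\Phi\pm i\Psi\succeq0$. We exclude the trivial case $F=0$ and put
\[
a:=\max_{\sigma,\lambda}\lambda_{\max}(\Phi(\sigma,\lambda)),\qquad\theta_*:=1/a .
\]
Thus $\theta_*$ is the classical $\mathcal H_\infty$ bound. With the Frobenius norm $\|\cdot\|_{\rm F}$, let
\[
w_\ell(t):=\|V_\ell(t)\|_{\rm F}^2+\|\Lambda_\ell(t)\|_{\rm F}^2,\qquad \overline w_\ell:=\int_\mR w_\ell(t)\rd t .
\]
By \eqref{ker}, compactness of the torus and the Plancherel identity, $\sum_\ell w_\ell(t)$ decays exponentially in $|t|$.

For a finite nonempty set $G\subset\mZ^\nu$ and $\theta,T>0$, the QEF is
\[
\Xi_{\theta,G,T}:=\bE\re^{\theta Q_{G,T}},\qquad Q_{G,T}:=\frac12\int_0^T\sum_{j\in G}Z_j(t)^\rT Z_j(t)\rd t .
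\]
The operator $Q_{G,T}\succeq0$ is understood in the sense of quadratic forms. The QEF is the integral of $\re^{\theta x}$ over its probability distribution and may equal $+\infty$. We write $\Ups_{\theta,G}:=\lim_{T\to+\infty}T^{-1}\ln\Xi_{\theta,G,T}$ when the limit exists. Finite sets $G_k$ form a \emph{F\o lner sequence} if $\Delta_{G_k}(\ell)\to0$ for every $\ell\in\mZ^\nu$, where
\[
\Delta_G(\ell):=\#(G\setminus(G+\ell))/\#G .
\]
This is the meaning of $G\to\infty$ in \cite{VP}. The limit of $\Ups_{\theta,G}/\#G$ proposed there is
\begin{equation}\label{Ups}
\Ups(\theta):=-\frac1{2(2\pi)^{\nu+1}}\int_{\mT^\nu\times\mR}\ln\det\big(\cos(\theta\Psi)-\theta\Phi\sinc(\theta\Psi)\big)\rd\sigma\rd\lambda ,
\end{equation}
under the condition
\begin{equation}\label{rad}
\theta\sup_{\sigma,\lambda}\lambda_{\max}(\Phi\tanc(\theta\Psi))<1 .
\end{equation}
Here $\sinc z:=\sin z/z$ and $\tanc z:=\tan z/z$.

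\section{Finite-Horizon Functional and its Critical Parameter}
\label{sec:QEF}

Equip $\mX:=\mZ^\nu\times\mR$ with its Haar measure $|\cdot|$, so that $|G\times[0,T]|=T\#G$. Let $\sV,\sL$ be the convolution operators on $L^2(\mX,\mC^q)$ with kernels $V,\Lambda$. They satisfy $\sV\pm i\sL\succeq0$ and $\|\sL\|\leq\|\sV\|=a$. For a measurable set $\Omega\subset\mX$, not necessarily bounded, let $\Pi_\Omega$ denote multiplication by its indicator, and put
\[
\sV_\Omega:=\Pi_\Omega\sV\Pi_\Omega,\qquad\sL_\Omega:=\Pi_\Omega\sL\Pi_\Omega .
\]
We regard these as operators on the whole space. The trace and Hilbert--Schmidt norms are denoted by $\|\cdot\|_1$ and $\|\cdot\|_2$. If $|\Omega|<+\infty$, then $\sV_\Omega\pm i\sL_\Omega\succeq0$ gives
\begin{equation}\label{trace}
\|\sL_\Omega\|_1\leq\|\sV_\Omega\|_1=|\Omega|\Tr V_0(0).
\end{equation}
With $g_\theta(x):=x\coth(\theta x)$ and $g_\theta(0):=1/\theta$, define
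\begin{align}
\Gamma_{\theta,\Omega}&:=g_\theta(i\sL_\Omega)-\sV_\Omega,\nonumber\\
D_{\theta,\Omega}&:=\cos(\theta\sL_\Omega)-\theta\sV_\Omega\sinc(\theta\sL_\Omega)=\theta\,\Gamma_{\theta,\Omega}\sinc(\theta\sL_\Omega).\label{D}
\end{align}
Note that $\sinc(\theta\sL_\Omega)\succeq I$. For $|x|\leq a$, the derivative $-\partial_\theta g_\theta(x)=x^2/\sinh^2(\theta x)$ is smallest at $|x|=a$ and largest at $x=0$. Hence, for $0<\theta<\vartheta$,
\begin{equation}\label{mono}
0\prec(g_\theta(a)-g_\vartheta(a))I\preceq\Gamma_{\theta,\Omega}-\Gamma_{\vartheta,\Omega}\preceq(\theta^{-1}-\vartheta^{-1})I .
\end{equation}
The \emph{critical parameter} of $\Omega$ is
\[
\theta(\Omega):=\sup\{\theta>0:\ \Gamma_{\theta,\Omega}\succeq0\}.
\]
It is invariant under translations of $\Omega$, and $\theta_*\leq\theta(\Omega)\leq+\infty$ because $g_\theta\geq1/\theta$. By \eqref{mono}, $\theta<\theta(\Omega)$ holds if and only if $\Gamma_{\theta,\Omega}\succeq cI$ for some $c>0$. Since $g_\theta(i\Psi)^{-1}=\theta\tanc(\theta\Psi)$, condition \eqref{rad} is equivalent to
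\[
\theta<\theta^*:=\theta(\mX).
\]
The determinant formula below is that of \cite{VPJ21,VP}. We need it without the eigenvalue assumption and together with its converse; a proof is given in Appendix~\ref{app:det}.

\begin{theorem}\label{th:det}
Let $\Omega=G\times[0,T]$ with $G$ finite. If $0<\theta<\theta(\Omega)$, then
\[
\ln\Xi_{\theta,G,T}=-\tfrac12\ln\det D_{\theta,\Omega}.
\]
If $\theta\geq\theta(\Omega)$, then $\Xi_{\theta,G,T}=+\infty$.
\end{theorem}

\section{Locality and Comparison of Space-Time Regions}
\label{sec:loc}

The function $\theta(\Omega)$ is not monotone with respect to inclusion, because restriction does not commute with $g_\theta$. It is, however, determined by local data.

\begin{lemma}\label{lem:loc}
\textup{(a)} If the indicators of $\Omega_k$ converge to that of $\Omega$ almost everywhere, then $\limsup_k\theta(\Omega_k)\leq\theta(\Omega)$.

\textup{(b)} For any $0<\theta<\vartheta<+\infty$ there is $R>0$ with the following property. Suppose that, for every $x\in\mX$, the set $\Omega$ coincides in the cube $x+[-R,R]^{\nu+1}$ with a set $\Omega_x$ satisfying $\theta(\Omega_x)\geq\vartheta$. Then $\theta(\Omega)\geq\theta$.
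\end{lemma}

\begin{proof}
(a) The projections converge strongly, and hence $\Gamma_{\theta,\Omega_k}\to\Gamma_{\theta,\Omega}$ strongly. Positive semi-definiteness along a subsequence passes to the limit.

(b) Put $\gamma:=g_\theta(a)-g_\vartheta(a)$, so that $\Gamma_{\theta,\Omega_x}\succeq\gamma I$ by \eqref{mono}. Let $\chi$ be the $L^2$-normalised indicator of $\mX\cap[-r,r]^{\nu+1}$. Denote by $\chi_x$ multiplication by $\chi(\cdot-x)$, and by $M_\xi$ multiplication by $y\mapsto\re^{i\xi^\rT y}$, where $\xi\in\mT^\nu\times\mR$. The Plancherel identity for vector-valued functions gives, for any bounded operator $Y$,
\[
\cF_r(Y):=\int_\mX\chi_xY\chi_x\,\rd x=\int M_\xi YM_\xi^*\,\frac{|\widehat\chi(\xi)|^2\rd\xi}{(2\pi)^{\nu+1}} .
\]
The measure on the right is a Fej\'er probability measure, which concentrates at $0$ as $r\to+\infty$.

Conjugation by $M_\xi$ shifts the uniformly continuous symbols $\Phi,\Psi$ and leaves $\Pi_\Omega$ unchanged. Approximating $g_\theta$ on $[-a,a]$ by polynomials, we conclude that $M_\xi\Gamma_{\theta,\Omega}M_\xi^*\to\Gamma_{\theta,\Omega}$ in norm as $\xi\to0$, uniformly in $\Omega$. We can therefore fix $r$ so that $\|\cF_r(\Gamma_{\theta,\Omega})-\Gamma_{\theta,\Omega}\|\leq\gamma/2$ for all $\Omega$.

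Likewise, $\cF_{r'}(\sV)\to\sV$ and $\cF_{r'}(\sL)\to\sL$ in norm as $r'\to+\infty$, and these approximations have kernels supported in $[-2r',2r']^{\nu+1}$. Replace $g_\theta$ in the definition of $\Gamma_{\theta,\Omega}$ by a polynomial $p$, and then replace $\sV,\sL$ by these approximations. For suitable $p$ and $r'$, the resulting operator $\widetilde\Gamma_\Omega$ is within $\gamma/4$ of $\Gamma_{\theta,\Omega}$ for all $\Omega$. With $R:=r+2r'(1+\deg p)$, we have $\widetilde\Gamma_\Omega\chi_x=\widetilde\Gamma_{\Omega_x}\chi_x$. Consequently,
\[
\langle\chi_xf,\Gamma_{\theta,\Omega}\chi_xf\rangle\geq\tfrac\gamma2\|\chi_xf\|^2
\]
for every $f$. Integration over $x$ yields $\cF_r(\Gamma_{\theta,\Omega})\succeq\frac\gamma2I$, whence $\Gamma_{\theta,\Omega}\succeq0$.
\end{proof}

For $0\leq s<\theta(\Omega)$, put $U_{s,\Omega}:=-D_{s,\Omega}^{-1}\partial_sD_{s,\Omega}$. Since $\partial_s^2D_{s,\Omega}=-D_{s,\Omega}\sL_\Omega^2$, this operator solves the Riccati equation
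\begin{equation}\label{ric}
\partial_sU_{s,\Omega}=U_{s,\Omega}^2+\sL_\Omega^2,\qquad U_{0,\Omega}=\sV_\Omega,
\end{equation}
and is self-adjoint by uniqueness of the solution. If $0<s\leq\theta<\vartheta\leq\theta(\Omega)$ and $\vartheta<+\infty$, then \eqref{D} and \eqref{mono} imply
\begin{equation}\label{bounds}
\|D_{s,\Omega}^{-1}\|\leq\frac1{s(g_s(a)-g_\vartheta(a))},\qquad
\|\partial_sD_{s,\Omega}\|=\|\sL_\Omega\sin(s\sL_\Omega)+\sV_\Omega\cos(s\sL_\Omega)\|\leq a\re^{sa}.
\end{equation}
The first bound tends to $1$ as $s\to0$. Thus $\|U_{s,\Omega}\|\leq M$ on $[0,\theta]$, where $M$ depends only on $a,\theta,\vartheta$.

\begin{lemma}\label{lem:comp}
Let $\Omega=G\times[0,T]\subset\Omega'$ with $G$ finite, and let $\theta<\vartheta\leq\min(\theta(\Omega),\theta(\Omega'))$ with $\vartheta<+\infty$. Then
\[
\Big|\ln\Xi_{\theta,G,T}-\frac12\int_0^\theta\Tr(\Pi_\Omega U_{s,\Omega'}\Pi_\Omega)\rd s\Big|\leq C\,b(\Omega,\Omega'),
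\]
where $C$ depends only on $a,\theta,\vartheta$, and
\[
b(\Omega,\Omega'):=\|\Pi_{\Omega'\setminus\Omega}\sV\Pi_\Omega\|_2^2+\|\Pi_{\Omega'\setminus\Omega}\sL\Pi_\Omega\|_2^2 .
\]
\end{lemma}

\begin{proof}
Write $\Pi:=\Pi_\Omega$, $\Pi^\perp:=I-\Pi$, $U:=U_{s,\Omega'}$, $K:=\Pi^\perp\sL_{\Omega'}\Pi$ and $b:=b(\Omega,\Omega')$. By \eqref{ric}, the off-diagonal block $Y:=\Pi^\perp U\Pi$ satisfies
\[
\partial_sY=(\Pi^\perp U\Pi^\perp)Y+Y(\Pi U\Pi)+(\Pi^\perp\sL_{\Omega'}\Pi^\perp)K+K\sL_\Omega .
\]
We view this as a linear equation for $Y$ with bounded coefficients. Its initial value and $K$ have Hilbert--Schmidt norms at most $\sqrt b$. Gronwall's inequality gives $\|Y\|_2\leq\re^{2M\theta}(1+2a\theta)\sqrt b$ on $[0,\theta]$.

Next, $\Pi U^2\Pi=(\Pi U\Pi)^2+Y^*Y$ and $\Pi\sL_{\Omega'}^2\Pi=\sL_\Omega^2-K^*K$. Hence $H:=U_{s,\Omega}-\Pi U\Pi$ vanishes at $s=0$ and satisfies
\[
\partial_sH=U_{s,\Omega}H+H(\Pi U\Pi)+K^*K-Y^*Y .
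\]
Gronwall's inequality in the trace norm gives $\|H\|_1\leq\theta\re^{2M\theta}\big(1+\re^{4M\theta}(1+2a\theta)^2\big)b$. It remains to note that $\ln\Xi_{\theta,G,T}=\frac12\int_0^\theta\Tr U_{s,\Omega}\rd s$ by Theorem~\ref{th:det}.
\end{proof}

The order of this bound cannot be improved in general. If $\Psi=0$, $\Omega'=\mX$ and $\theta<\theta_*$, the modulus in the lemma equals $\sum_{k\geq2}\frac{\theta^k}{2k}\Tr(\Pi\sV^k\Pi-\sV_\Omega^k)$. All terms are nonnegative by Jensen's inequality, and the first is $\theta^2b/4$.

\section{Spatio-Temporal Growth Rate}
\label{sec:rate}

A set $G\subset\mZ^\nu$ is a \emph{limit shape} of a sequence $(G_k)$ if its indicator is the pointwise limit of the indicators of $G_{k_i}-z_i$, for some $k_i\to+\infty$ and $z_i\in\mZ^\nu$. For any family $\cG$ of subsets of $\mZ^\nu$, put
\[
\theta_\cG:=\inf_{G\in\cG}\min\big(\theta(G\times\mR_+),\,\theta(G\times\mR_-)\big),
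\]
where $\mR_\pm$ are the two half-lines.

\begin{theorem}\label{th:main}
Let the network satisfy the assumptions of Section~\ref{sec:net}, and let $\cG$ be the family of limit shapes of a F\o lner sequence $(G_k)$. Then $\theta_*\leq\theta_\cG\leq\theta^*$, and the following statements hold.

\textup{(a)} If $0<\theta<\theta_\cG$, there are $C,k_0,T_0$ such that, for all $k\geq k_0$ and $T\geq T_0$,
\begin{equation}\label{err}
\Big|\frac{\ln\Xi_{\theta,G_k,T}}{T\#G_k}-\Ups(\theta)\Big|\leq C\Big(\frac1T+\sum_{\ell\in\mZ^\nu}\overline w_\ell\,\Delta_{G_k}(\ell)\Big).
\end{equation}
The right-hand side tends to zero as $k,T\to+\infty$ in any manner. Moreover, $\Ups_{\theta,G_k}$ exists for $k\geq k_0$, and $\Ups_{\theta,G_k}/\#G_k\to\Ups(\theta)$.

\textup{(b)} If $\theta>\theta_\cG$, there are infinitely many $k$ for which $\Xi_{\theta,G_k,T}=+\infty$ at all sufficiently large $T$.
\end{theorem}

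\begin{proof}
For a finite set $K\subset\mZ^\nu$, the fraction of sites $z\in G_k$ with $z+K\not\subset G_k$ is at most $\sum_{\ell\in K}\Delta_{G_k}(\ell)\to0$. Hence $\mZ^\nu\in\cG$. Translating a half-line and using Lemma~\ref{lem:loc}(a), we obtain $\theta_\cG\leq\theta(\mZ^\nu\times\mR_+)\leq\theta^*$. The bound $\theta_\cG\geq\theta_*$ follows from Section~\ref{sec:QEF}.

(a) Choose $\theta<\vartheta<\vartheta'<\theta_\cG$, and take $R$ from Lemma~\ref{lem:loc}(b) for the pair $\vartheta,\vartheta'$. Up to translation, there are finitely many patterns in lattice cubes of radius $R$. By compactness of $\{0,1\}^{\mZ^\nu}$, a pattern which occurs in infinitely many $G_k$ also occurs in a limit shape. So there is $k_0$ such that all patterns of $G_k$, $k\geq k_0$, occur in limit shapes. If $T>2R$, then in any interval of length $2R$ each of the sets $[0,T]$ and $\mR$ coincides with a translated half-line. The lemma now yields
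\[
\theta(G_k\times[0,T])\geq\vartheta,\qquad\theta(G_k\times\mR)\geq\vartheta\qquad(k\geq k_0,\ T>2R).
\]

Apply Lemma~\ref{lem:comp} to $\Omega:=G_k\times[0,T]$ and $\Omega':=\mX$. The operator $U_{s,\mX}$ is a Fourier multiplier with the Hermitian symbol $-D_s^{-1}\partial_sD_s$, where $D_s:=\cos(s\Psi)-s\Phi\sinc(s\Psi)$. As in \eqref{bounds}, the symbol is bounded by a constant multiple of the integrable function $\|\Phi\|$, uniformly in $s\in[0,\theta]$. Therefore
\[
\frac12\int_0^\theta\Tr(\Pi_\Omega U_{s,\mX}\Pi_\Omega)\rd s
=-\frac{|\Omega|}{2(2\pi)^{\nu+1}}\int_0^\theta\!\!\int_{\mT^\nu\times\mR}\partial_s\ln\det D_s\,\rd\sigma\rd\lambda\rd s=|\Omega|\Ups(\theta).
\]
The boundary term satisfies
\[
b(\Omega,\mX)=\sum_\ell\int_\mR w_\ell(t)\,|\Omega\setminus(\Omega-(\ell,t))|\rd t
\leq|\Omega|\sum_\ell\int_\mR w_\ell(t)\Big(\Delta_{G_k}(\ell)+\frac{|t|}T\Big)\rd t .
\]
This proves \eqref{err}. The sum in \eqref{err} tends to zero by dominated convergence.

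Now apply Lemma~\ref{lem:comp} with $\Omega':=G_k\times\mR$. The operator $U_{s,\Omega'}$ commutes with time shifts, so the trace of its restriction to $\Omega$ is proportional to $T$. Also, $b(\Omega,\Omega')\leq\#G_k\sum_\ell\int|t|w_\ell(t)\rd t$ is bounded in $T$. Thus $\Ups_{\theta,G_k}$ exists, and we may let $T\to+\infty$ in \eqref{err}.

(b) Choose $G\in\cG$ and a sign such that $\theta(G\times\mR_\pm)<\theta$. By Lemma~\ref{lem:loc}(a), $\theta(G_k\times\mR_\pm)<\theta$ for infinitely many $k$. Fix such a $k$ and exhaust the half-line by $[0,T]$ or $[-T,0]$. The same lemma gives $\theta(G_k\times[0,T])<\theta$ for all large $T$, and Theorem~\ref{th:det} applies.
\end{proof}

The function $\Delta_G$ is subadditive. Hence, if $\sum_\ell|\ell|\overline w_\ell<+\infty$, the sum in \eqref{err} is $O(\sum_i\Delta_{G_k}(e_i))$, where $e_1,\dots,e_\nu$ are the coordinate vectors. This is the surface-to-volume ratio of $G_k$.

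Let $\theta_\circ$ denote $\theta_\cG$ for the family of all subsets of $\mZ^\nu$. It governs the unrestricted limit considered in \cite{VP}.

\begin{corollary}\label{cor:all}
If $0<\theta<\theta_\circ$, and in particular if $0<\theta<\theta_*$, then $\Ups_{\theta,G_k}/\#G_k\to\Ups(\theta)$ along every F\o lner sequence. If $\theta>\theta_\circ$, there is a F\o lner sequence along which $\Ups_{\theta,G_k}=+\infty$.
\end{corollary}

\begin{proof}
Any $G\subset\mZ^\nu$ is a limit shape of a F\o lner sequence. Indeed, take the union of $G\cap[-k,k]^\nu$ with a cube of side $k^2$ disjoint from $[-k,k]^\nu$. Both claims now follow from Theorem~\ref{th:main}, the second after passing to a subsequence.
\end{proof}

Consider next the boxes $G=\prod_{i=1}^\nu\{1,\dots,l_i\}$, and put $l_0:=T$. When all the sides grow, the limit shapes are the translated orthants and their limits. By Lemma~\ref{lem:loc}(a), the corresponding value of $\theta_\cG$ is
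\[
\theta_\Box:=\min\theta(\mZ_\pm\times\dots\times\mZ_\pm\times\mR_\pm),
\]
where the minimum is over the $2^{\nu+1}$ choices of signs. In this case the error in \eqref{err} can be resolved completely; the proof is in Appendix~\ref{app:box}.

\begin{theorem}\label{th:box}
Suppose, in addition, that the network has finite range, and let $0<\theta<\theta_\Box$. There are $c>0$ and real numbers $\Ups_E(\theta)$, $E\subset\{0,\dots,\nu\}$, such that, as $\min_il_i\to+\infty$,
\[
\ln\Xi_{\theta,G,T}=\sum_{E\subset\{0,\dots,\nu\}}\Ups_E(\theta)\prod_{i\in E}l_i+O\big(T\#G\,\re^{-c\min_il_i}\big).
\]
The leading coefficient is $\Ups_{\{0,\dots,\nu\}}(\theta)=\Ups(\theta)$.
\end{theorem}

\section{Risk Sensitivity Beyond the Classical Bound}
\label{sec:crit}

We now ask when noncommutativity enlarges the classical range $\theta<\theta_*$. For $G\subset\mZ^\nu$, let $\Phi_G(\lambda)$ and $\Psi_G(\lambda)$ be the restrictions to $\ell^2(G,\mC^q)$ of the block Toeplitz matrices with symbols $\Phi(\cdot,\lambda)$ and $\Psi(\cdot,\lambda)$. The following criterion contains neither transcendental functions nor temporal boundaries.

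\begin{theorem}\label{th:crit}
For any family $\cG$, the inequality $\theta_\cG>\theta_*$ holds if and only if there is $c>0$ such that
\begin{equation}\label{crit}
aI-\Phi_G(\lambda)-\Psi_G(\lambda)^2\succeq cI\qquad\text{for all } G\in\cG,\ \lambda\in\mR .
\end{equation}
\end{theorem}

\begin{proof}
Put $\mathsf E_\Omega:=(aI-\sV_\Omega)-\sL_\Omega^2$, a sum of two positive semi-definite operators. The function $(g_{\theta_*}(x)-a)/x^2$ extends to a positive continuous function on $[-a,a]$. Hence $c_1\mathsf E_\Omega\preceq\Gamma_{\theta_*,\Omega}\preceq c_2\mathsf E_\Omega$ with $c_1,c_2>0$ independent of $\Omega$. In view of \eqref{mono}, any collection of sets $\Omega$ satisfies
\begin{equation}\label{equiv}
\inf_\Omega\theta(\Omega)>\theta_*\quad\Longleftrightarrow\quad \mathsf E_\Omega\succeq cI\ \text{ for some $c>0$ and all }\Omega .
\end{equation}
By the Fourier transform in time, \eqref{crit} is this property for the sets $G\times\mR$, $G\in\cG$. Since $\theta(G\times\mR)\geq\theta(G\times\mR_+)$ by Lemma~\ref{lem:loc}(a), it is necessary for $\theta_\cG>\theta_*$.

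Conversely, suppose $\theta_\cG=\theta_*$. Then $\langle f_k,\mathsf E_{\Omega_k}f_k\rangle\to0$ for some unit vectors $f_k$ and sets $\Omega_k=G_k\times\mR_+$ with $G_k\in\cG$; the case of $\mR_-$ is identical. We may assume that $f_k$ is supported in $\Omega_k$, since $\mathsf E_{\Omega_k}=aI$ on the orthogonal complement of such functions. Thus
\begin{equation}\label{approx}
\langle f_k,(aI-\sV)f_k\rangle\to0,\qquad\Pi_{\Omega_k}\sL f_k\to0 .
\end{equation}

We claim that $f_k$ leaves every bounded time interval. For $0\leq\epsilon<a$, the set
\[
\Sigma_\epsilon:=\{(\sigma,\lambda):\lambda_{\max}(\Phi(\sigma,\lambda))\geq a-\epsilon\}
\]
is compact, so the length $\mu_\epsilon(\sigma)$ of its section at $\sigma$ is upper semicontinuous. The sections of $\Sigma_0$ are finite, because $\det(aI-\Phi(\sigma,\lambda))$ is rational in $\lambda$ and tends to $a^q$ at infinity. Dini's theorem gives $\mu_\epsilon:=\sup_\sigma\mu_\epsilon(\sigma)\to0$ as $\epsilon\to0$.

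Fix $\epsilon>0$, and let $f_k'$ be the part of $f_k$ with Fourier transform supported in $\Sigma_\epsilon$. Then $f_k-f_k'\to0$ by \eqref{approx}. The Cauchy--Schwarz inequality in $\lambda$ gives $\|f_k'(\cdot,t)\|_{\ell^2}^2\leq\mu_\epsilon/(2\pi)$ for every $t$. As $\epsilon$ is arbitrary, $\Pi_{\{0\leq t\leq r\}}f_k\to0$ for each $r$, which is the claim.

The operator $\sL$ is a norm limit of convolutions with compactly supported kernels. Hence $\|\Pi_{\{t<0\}}\sL\Pi_{\{t>r\}}\|\to0$ as $r\to+\infty$, and so $\Pi_{\{t<0\}}\sL f_k\to0$. Together with \eqref{approx}, this gives $\langle f_k,\mathsf E_{G_k\times\mR}f_k\rangle\to0$. Thus \eqref{crit} fails.
\end{proof}

For an isolated spatial resonance, the criterion reduces to a test on the spectral density.

\begin{corollary}\label{cor:peak}
Suppose that, for each $\lambda$, the equality $\lambda_{\max}(\Phi(\sigma,\lambda))=a$ holds for at most one $\sigma\in\mT^\nu$. Then $\theta_\circ>\theta_*$ if and only if $\theta^*>\theta_*$.
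\end{corollary}

\begin{proof}
Since $\theta_\circ\leq\theta^*$, it suffices to show that $\theta_\circ=\theta_*$ implies $\theta^*=\theta_*$. If $\theta_\circ=\theta_*$, there are sets $G_k$, frequencies $\lambda_k$ and unit vectors $u_k\in\ell^2(G_k,\mC^q)$ on which the quadratic forms in \eqref{crit} tend to zero. The $\lambda_k$ are bounded, because $\Phi$ vanishes at infinity, so we may assume $\lambda_k\to\lambda$. The Fourier transforms of $u_k$ then concentrate at the unique point $\sigma$ where $\lambda_{\max}(\Phi(\sigma,\lambda))=a$.

It follows that $\Phi_{G_k}(\lambda_k)u_k-\Phi(\sigma,\lambda)u_k\to0$, and likewise for $\Psi$, because a constant matrix commutes with restriction to $G_k$. Hence the matrix $aI-\Phi(\sigma,\lambda)-\Psi(\sigma,\lambda)^2$ is singular, and \eqref{equiv} with $\Omega=\mX$ gives $\theta^*=\theta_*$.
\end{proof}

\section{Boundary Modes and Undecidability}
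\label{sec:ex}

Our examples use damped cavities which are coupled only through the cost. Let $N$ be a real finite-range block Toeplitz matrix with $(d'\times d)$-blocks, symbol $\mathcal N$ and $\|N\|\leq1$. Put $q:=d+d'$, choose an even $n=m\geq\max(2d,q)$, and set
\begin{equation}\label{cav}
A=-I,\qquad B=I,\qquad\Theta=\tfrac12J_n,\qquad Z_j=\begin{bmatrix}\xi_j\\(N\eta)_j\end{bmatrix}.
\end{equation}
Here $\xi_j$ and $\eta_j$ consist of the first $d$ positions and the first $d$ momenta at site $j$. This network is stable and physically realizable; in the notation of \cite{VP}, it has energy matrix $0$ and on-site coupling matrix $J_n$. With $\kappa:=(1+\lambda^2)^{-1}$,
\begin{equation}\label{cavsym}
\Phi=\kappa\begin{bmatrix}I&0\\0&\mathcal N\mathcal N^*\end{bmatrix},\qquad
\Psi=\kappa\begin{bmatrix}0&\mathcal N^*\\-\mathcal N&0\end{bmatrix},\qquad\theta_*=1 .
\end{equation}
Let $N_G:=(N_{j-k})_{j,k\in G}$. The operator in \eqref{crit} is block diagonal, with blocks
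\[
(1-\kappa)I+\kappa^2N_G^\rT N_G,\qquad I-\kappa(NN^\rT)_G+\kappa^2N_GN_G^\rT .
\]
The first block equals $N_G^\rT N_G$ at $\lambda=0$, and the second is at least $(1-\|N\|^2)I$. Theorem~\ref{th:crit} therefore has the following consequence.

\begin{lemma}\label{lem:N}
For the network \eqref{cav}, if $\theta_\cG>1$, then there is $c>0$ such that $\|N_Gu\|\geq c\|u\|$ for all $G\in\cG$ and $u\in\ell^2(G,\mC^d)$. The converse holds if $\|N\|<1$.
\end{lemma}

For instance, let $\nu=1$ and $(N\eta)_j=\frac12(\eta_{j-1},\eta_{j+1})^\rT$. Then $N_G^\rT N_G$ is diagonal, and its $j$th entry is a quarter of the number of neighbours of $j$ in $G$. Hence $\theta_\circ=1<\theta_\Box$. For $1<\theta<\theta_\Box$, the formula \eqref{Ups} holds along intervals, but adding one isolated site to each interval makes the rate infinite. In the next example, no choice of fragments avoids the divergence.

\begin{theorem}\label{th:ex}
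For any $\nu\geq1$ and $K>1$, there is a finite-range network with $n=m=q=2$, $\theta_*=1$ and $\theta^*>K$, which has the following properties.

\textup{(a)} For every finite $G$ and $T>0$, the operator $\sL_{G\times[0,T]}$ is injective on $L^2(G\times[0,T],\mC^2)$.

\textup{(b)} For every $\theta>1$ and every F\o lner sequence, $\Ups_{\theta,G_k}=+\infty$ for all sufficiently large $k$.
\end{theorem}

\begin{proof}
Choose $\delta>0$ with $1-2\delta>\tanh K$. In \eqref{cav}, take $d=d'=1$ and
\[
(N\eta)_j:=\delta\eta_j-(1-\delta)\eta_{j+e_1}.
\]
Then $\rho:=|\mathcal N(\sigma)|\in[1-2\delta,1]$ and $\Psi^2=-\kappa^2\rho^2I$. By \eqref{cavsym},
\[
\theta\lambda_{\max}(\Phi\tanc(\theta\Psi))=\frac{\tanh(\theta\kappa\rho)}\rho\leq\frac{\tanh\theta}{1-2\delta}.
\]
So \eqref{rad} holds at $\theta=K$, which means $\theta^*>K$.

(a) If the sites of $G$ are ordered by their first coordinate, $N_G$ is triangular with diagonal entries $\delta$, and hence invertible. The operator in question is the tensor product of $\big[\begin{smallmatrix}0&N_G^\rT\\-N_G&0\end{smallmatrix}\big]$ with the integral operator on $L^2[0,T]$ with kernel $\frac12\re^{-|t-s|}$. The latter is injective, since the Fourier transform $\kappa$ of its kernel is positive.

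(b) The set $G_k$ consists of $\Delta_{G_k}(e_1)\#G_k$ maximal segments in the direction $e_1$. One of them has length at least $1/\Delta_{G_k}(e_1)$, which tends to infinity. Moving its left end to the origin and passing to a subsequence, we obtain a limit shape $G$ which contains $ie_1$ for all $i\geq0$ but does not contain $-e_1$.

Put $u_{ie_1}:=(\delta/(1-\delta))^i$ for $i\geq0$, and $u:=0$ elsewhere. Then $u\in\ell^2(G)$, and $Nu$ is supported at $-e_1$. Thus $N_Gu=0$, and Lemma~\ref{lem:N} gives $\theta_\cG=1$. This applies to every subsequence of $(G_k)$, so the claim follows from Theorem~\ref{th:main}(b).
\end{proof}

The vector $u$ is the end mode of a dimerised chain \cite{SSH}. It selects a combination of positions which commutes with all the penalised variables in the fragment, and which therefore has the classical threshold. For $1<\theta\leq K$, the example satisfies every hypothesis of \cite[Theorem~8.1]{VP} but not its conclusion. The step which fails there is the passage from \eqref{rad} to finiteness of the QEF on finite fragments.

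One might hope to repair \eqref{rad} by another explicit condition on the spectral density. The next theorem, proved in Appendix~\ref{app:und}, rules out any algorithmically decidable condition that would give the exact range.

\begin{theorem}\label{th:und}
Fix $\nu\geq1$. There is no algorithm which, given a finite-range network of the form \eqref{cav} with rational coefficients, decides whether $\theta_\circ>\theta_*$. Equivalently, it is undecidable whether there exists $\theta>\theta_*$ for which $\Ups_{\theta,G_k}/\#G_k\to\Ups(\theta)$ along all F\o lner sequences.
\end{theorem}

By contrast, \eqref{equiv} shows that $\theta^*>\theta_*$ holds if and only if $aI-\Phi-\Psi^2$ is everywhere nonsingular. For finite-range networks with rational coefficients, this is a first-order sentence over the real numbers and is decidable by Tarski's theorem.

\section{Conclusion}
\label{sec:conc}

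For stable translation invariant networks in the invariant state, we have determined, apart from its endpoint, the range of risk sensitivities in which the frequency-domain formula gives the QEF growth rate along a given F\o lner sequence. Within this range, the rate is independent of the fragments and requires no nondegeneracy of the commutator kernel. The range itself depends on their limit shapes. Tail bounds obtained from the rate, as in \cite{VP}, should accordingly be optimised over $\theta<\theta_\cG$. The classical range is always admissible, and Theorem~\ref{th:crit} describes when it can be enlarged, although no algorithm settles this question when all shapes are allowed. The behaviour at $\theta=\theta_\cG$ remains open.

\appendix

\section{Proof of Theorem~\ref{th:det}}
\label{app:det}

For $f\in L^2(\Omega,\mR^q)$, put $Z(f):=\sum_{j\in G}\int_0^Tf_j(t)^\rT Z_j(t)\rd t$. These self-adjoint variables satisfy
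\[
[Z(f),Z(h)]=2i\langle f,\sL h\rangle,\qquad\bE\re^{iZ(f)}=\re^{-\langle f,\sV f\rangle/2},
\]
with the commutation relations holding in Weyl form. By Parseval's identity, $Q:=Q_{G,T}$ is the form sum $\frac12\sum_kZ(f_k)^2$ over any real orthonormal basis.

Since $\sL_\Omega$ is real, skew-adjoint and compact, we can choose the basis to consist of pairs spanning invariant planes, on which the eigenvalues are $\pm i\omega$ with $\omega>0$, and single vectors spanning the kernel. Variables from different blocks commute. Let $Q_k$ be the sum over the first $k$ blocks, and let $P_k$ be the projection onto their span. Then $\re^{-sQ_k}\to\re^{-sQ}$ strongly for $s>0$.

For a pair with $[\xi,\eta]=2i\omega$, Mehler's formula in Weyl form \cite{Fol} states that
\[
\re^{-s(\xi^2+\eta^2)/2}=\frac1{\cosh(s\omega)}\mathbf M\re^{i(\zeta_1\xi+\zeta_2\eta)},
\]
where $\mathbf M$ averages over independent centred normal variables $\zeta_1,\zeta_2$ of variance $\tanh(s\omega)/\omega$. This is the bounded counterpart of the randomisation in \cite{VPJ18,VPJ21}. For a single variable, $\re^{-s\xi^2/2}=\mathbf M\re^{i\zeta\xi}$ with variance $s$. Multiplying over the blocks and evaluating a finite-dimensional Gaussian integral, we get
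\[
\bE\re^{-sQ_k}=\det\big(\cos(s\sL_\Omega P_k)\big)^{-1/2}\det\big(I+s\sV_\Omega\tanc(s\sL_\Omega)P_k\big)^{-1/2}.
\]
By \eqref{trace}, the operators converge in the trace norm as $k\to+\infty$. Hence $\bE\re^{-sQ}=\phi(-s)^{-1/2}$, where $\phi(z):=\det D_{z,\Omega}$ is an entire function.

By \eqref{D}, $\phi$ has no zeros in $[0,\theta(\Omega))$. If $\theta(\Omega)<+\infty$, then $\Gamma_{\theta(\Omega),\Omega}$ is not invertible, so $\phi(\theta(\Omega))=0$. Let $\theta_c\in[0,+\infty]$ be the abscissa of convergence of $\bE\re^{zQ}$. Analytic continuation gives $(\bE\re^{zQ})^2\phi(z)=1$ for $\operatorname{Re}z<\theta_c$. Thus $\theta_c\leq\theta(\Omega)$.

By Landau's theorem \cite[Chapter II, Theorem 5b]{Wid}, a finite abscissa of convergence of the Laplace transform of a positive measure is a singular point of that transform. If $\theta_c<\theta(\Omega)$, then $\phi^{-1/2}$ would continue the transform through $\theta_c$, which is impossible. So $\theta_c=\theta(\Omega)$, and the determinant formula follows. If this value is finite, $\bE\re^{\theta Q}=\phi(\theta)^{-1/2}\to+\infty$ as $\theta\uparrow\theta(\Omega)$, and monotonicity in $\theta$ proves the last assertion. \hfill$\blacksquare$

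\section{Proof of Theorem~\ref{th:box}}
\label{app:box}

We first prove the expansion for small complex $z$ in place of $\theta$, and then continue it analytically. Write $l:=(l_0,\dots,l_\nu)$, $l_*:=\min_il_i$ and $\Omega:=G\times[0,T]$. A polynomial in $l$ is called multi-affine if it has degree at most one in each variable. Constants below are independent of $l$.

\emph{A uniform complex neighbourhood.} Fix $\vartheta\in(\theta,\theta_\Box)$. Lemma~\ref{lem:loc}(b) gives $\theta(\Omega)\geq\vartheta$ for all large $l_*$. By \eqref{bounds} and a Neumann series, $D_{z,\Omega}^{-1}$ is uniformly bounded for $z$ in a fixed bounded convex open set $\cO\subset\mC$ containing $[0,\theta]$. In view of \eqref{trace}, the function
\[
f_l(z):=\frac12\int_0^z\Tr U_{s,\Omega}\rd s
\]
is holomorphic and $O(|\Omega|)$ on $\cO$. Also, $f_l(\theta)=\ln\Xi_{\theta,G,T}$.

\emph{Small $z$.} By the finite-range assumption, the functions in \eqref{ker} extend holomorphically to a complex neighbourhood of the torus, with $\cS(\sigma)^*$ read as $\cS(-\sigma)^\rT$ and similarly for $\cA,\cB$. On a sufficiently small such neighbourhood, $\cA$ is uniformly Hurwitz. Hence $V_\ell(t)$ and $\Lambda_\ell(t)$ decay exponentially in $|\ell|+|t|$.

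Induction in \eqref{ric} shows that $U_{z,\Omega}=\sum_{k\geq1}z^{k-1}u_k$ near $z=0$. Here $u_k$ is a linear combination of words of length $k$ in $\sV_\Omega,\sL_\Omega$, with nonnegative coefficients which do not depend on $\Omega$ and have sum at most $2^{k-1}$. If $K_1,\dots,K_k$ are the convolution kernels in a word, its trace is
\[
\int_{\mX^{k-1}}\Tr\big(K_1(x_0-x_1)\cdots K_k(x_{k-1}-x_0)\big)\prod_{i=0}^\nu\max(l_i-\rho_i,0)\,\rd x_1\cdots\rd x_{k-1}.
\]
In this formula $x_0=0$, and $\rho_i$ is the diameter of the set of $i$th coordinates of $x_0,\dots,x_{k-1}$.

Replace the product by $\prod_i(l_i-\rho_i)$. This changes it only if $\max_i\rho_i>l_*$, and then by at most $|\Omega|\prod_i(1+\rho_i)$. Since $\rho_i\leq\rho:=\sum_{j=1}^{k-1}|x_j-x_{j-1}|$, the change is $O(|\Omega|\re^{-cl_*}\re^{2c\rho})$ for any fixed $c>0$. For small $c$, the decay of the kernels shows that the trace differs by at most $C^k|\Omega|\re^{-cl_*}$ from a multi-affine polynomial with coefficients bounded by $C^k$. Summing over $k$, we find a closed disc $\mathbb D\subset\cO$ about $0$ on which
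\begin{equation}\label{disc}
f_l(z)=p_l(z)+O(|\Omega|\re^{-cl_*}),
\end{equation}
where $p_l(z)$ is multi-affine in $l$.

\emph{Continuation.} For a large integer $r$, let $p_l^{(r)}(z)$ be the multi-affine polynomial which agrees with $f_l(z)$ at the points $l\in\{r,r+1\}^{\nu+1}$. Its coefficients are linear combinations of these $2^{\nu+1}$ values with weights $O(r^{\nu+1})$. They are therefore holomorphic and $O(r^{2\nu+2})$ on $\cO$. By \eqref{disc}, they differ from the coefficients of $p_l(z)$ by $O(r^{2\nu+2}\re^{-cr})$ on $\mathbb D$.

The two-constants theorem \cite[Section 4.3]{Ran} provides $\varkappa\in(0,1]$ such that every bounded holomorphic function $h$ on $\cO$ satisfies
\[
|h(\theta)|\leq(\sup\nolimits_{\mathbb D}|h|)^\varkappa(\sup\nolimits_\cO|h|)^{1-\varkappa}.
\]
Apply it to the coefficients of $p^{(r+1)}-p^{(r)}$. It shows that the coefficients of $p^{(r)}_l(\theta)$ converge exponentially fast to limits, which we call $\Ups_E(\theta)$. Apply it also to $(f_l-p_l^{(r)})/|\Omega|$ with $r=\lfloor l_*\rfloor$. It shows that this function is exponentially small in $l_*$ at $z=\theta$. Together, these estimates prove the expansion with a smaller $c$. Theorem~\ref{th:main} identifies the leading coefficient. \hfill$\blacksquare$

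\section{Proof of Theorem~\ref{th:und}}
\label{app:und}

The two formulations are equivalent by Corollary~\ref{cor:all}. An instance of the infinite Post correspondence problem consists of nonempty words $\alpha_1,\dots,\alpha_p$ and $\beta_1,\dots,\beta_p$ over $\{0,1\}$. A solution is an infinite sequence $i_0,i_1,\dots$ in $\{1,\dots,p\}$ such that
\[
\alpha_{i_0}\alpha_{i_1}\cdots=\beta_{i_0}\beta_{i_1}\cdots .
\]
The existence of a solution is undecidable \cite{Ruo}; see also \cite{Fin}. We will encode the indices as the gaps of a set $G$. It suffices to treat $\nu=1$: if $N$ acts along the first coordinate of $\mZ^\nu$, then $N_G$ is an orthogonal sum over lines.

\emph{An operator which reads the gaps.} For $G\subset\mZ$, define $s_\ell$ on $\ell^2(G)$ by $(s_\ell u)(j):=u(j+\ell)$ if $j+\ell\in G$, and $0$ otherwise. Then $s_\ell s_{-\ell}$ is multiplication by the indicator of $\{j\in G:j+\ell\in G\}$. For $i=1,\dots,p$, put
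\[
\pi_i:=s_is_{-i}\prod_{0<\ell<i}(I-s_\ell s_{-\ell}),\qquad
\pi_{\rm end}:=I-\sum_{i=1}^p\pi_i,\qquad
\pi_{\rm in}:=\prod_{\ell=1}^p(I-s_{-\ell}s_\ell).
\]
Split $G$ into maximal \emph{chains}, within which consecutive elements differ by at most $p$. The projection $\pi_i$ selects the sites followed by a gap of length $i$. The projections $\pi_{\rm in}$ and $\pi_{\rm end}$ select the least and greatest elements of the chains, where these exist. The contraction $\tau:=\sum_is_{-i}\pi_i$ sends the basis vector of each site to that of its successor in the chain, or to zero if there is none.

For a finite or infinite binary word $\alpha=a_1a_2\cdots$, let $|\alpha|$ be its length and $[\alpha]:=\sum_ka_k4^{-k}$. Define
\[
c_\alpha:=\sum_i[\alpha_i]\pi_i,\qquad h_\alpha:=2\sum_i4^{-|\alpha_i|}\pi_is_i,
\]
and similarly $c_\beta,h_\beta$. These satisfy $\|c_\alpha\|\leq1$ and $\|h_\alpha\|\leq\frac12$, and likewise for $\beta$. For $u=(z,x,y)\in\ell^2(G,\mC^3)$, put
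\[
\cR_Gu:=\Big((I-\pi_{\rm in}-\tfrac12\tau)z,\ \ (I-h_\alpha)x-c_\alpha z,\ \ (I-h_\beta)y-c_\beta z,\ \ \pi_{\rm end}z,\ \ \pi_{\rm in}(x-y)\Big).
\]
This operator is an orthogonal sum over the chains, so we consider a single chain.

Suppose the chain has a least element, and list it as $j_0<j_1<\cdots$ with gaps $i_k:=j_{k+1}-j_k$. Define $v=(z^0,x^0,y^0)$ by
\[
z^0(j_k):=2^{-k},\qquad x^0:=(I-h_\alpha)^{-1}c_\alpha z^0,\qquad y^0:=(I-h_\beta)^{-1}c_\beta z^0 .
\]
The norm of $v$ is bounded by an absolute constant, and the first three components of $\cR_Gv$ vanish. Summing the Neumann series gives
\begin{equation}\label{code}
x^0(j_0)=[\alpha_{i_0}\alpha_{i_1}\cdots],\qquad y^0(j_0)=[\beta_{i_0}\beta_{i_1}\cdots].
\end{equation}
If the instance has a solution, the infinite chain with these gaps therefore satisfies $\cR_Gv=0$ with $v\neq0$.

Suppose now that there is no solution. By K\"onig's lemma, there is $K$ such that, for every sequence of $K$ indices, neither of the two concatenations is a prefix of the other. Let $L$ be the largest length of the given words. If the chain has at most $K$ elements, then $\|\pi_{\rm end}z^0\|\geq2^{-K}$. Otherwise, the two words in \eqref{code} first differ at a position not exceeding $KL$, so $|x^0(j_0)-y^0(j_0)|\geq\frac234^{-KL}$. In both cases $\|\cR_Gv\|\geq c>0$, with $c$ independent of the chain.

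For arbitrary $u=(z,x,y)$, we invert $I-\frac12\tau$, $I-h_\alpha$ and $I-h_\beta$ in the first three components of $\cR_Gu$. This gives
\[
u=z(j_0)v+u',\qquad\|u'\|\leq C\|\cR_Gu\|,
\]
where the first term is absent if the chain has no least element. The operators $\cR_G$ are uniformly bounded, so $c|z(j_0)|\leq\|\cR_Gu\|+\|\cR_Gu'\|\leq C'\|\cR_Gu\|$. Hence $\cR_G$ is bounded below uniformly over all $G\subset\mZ$.

\emph{Linearisation.} We use the standard device of introducing a variable for each monomial. Expand $\cR_G=\sum_\omega C_\omega\omega$, a finite sum over words $\omega$ in the operators $s_\ell$, with rational $(5\times3)$-matrices $C_\omega$ independent of $G$. Let $\mathcal W$ consist of all suffixes of these words, including the empty word $\varnothing$, and put $C_\omega:=0$ for the added words. Consider the map which sends $\mathbf u=(u_\omega)_{\omega\in\mathcal W}$, with $u_\omega\in\ell^2(G,\mC^3)$, to the collection
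\[
u_{s_\ell\omega}-s_\ell u_\omega\quad(s_\ell\omega\in\mathcal W),\qquad\sum_{\omega\in\mathcal W}C_\omega u_\omega .
\]
It is affine in the $s_\ell$. Hence it equals $N_G$ for a single finite-range rational block Toeplitz matrix $N$, which is computable from the instance.

If $\cR_Gv=0$, then $N_G(\omega v)_{\omega\in\mathcal W}=0$. For any $\mathbf u$, induction on the length of $\omega$ gives $\|u_\omega-\omega u_\varnothing\|\leq|\omega|\|N_G\mathbf u\|$. Thus $\|\cR_Gu_\varnothing\|\leq C\|N_G\mathbf u\|$, and a uniform lower bound for $\cR_G$ gives one for $N_G$. Finally, divide $N$ by twice the sum of the absolute values of the entries of its blocks, so that $\|N\|\leq\frac12$. By Lemma~\ref{lem:N}, the network \eqref{cav} satisfies $\theta_\circ>\theta_*$ if and only if the instance has no solution. \hfill$\blacksquare$

\end{document}
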